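# A Short Proof of Efficiency Conditions and Duality for Multiobjective Fractional Programs under $(F,\alpha,\rho,d)$-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Huang and Pardalos proved that a Kuhn–Tucker point of a multiobjective fractional program, with positive objective multipliers, is globally efficient. They assume that the nonnegative numerators, the negatives of the positive denominators and the constraints are $(F,\alpha,\rho,d)$-convex, and that a weighted sum of the convexity parameters is nonnegative. We give a direct proof under the same hypotheses, using sublinearity once and no convexity property of the ratios. The same step gives their weak duality theorems for the Mond–Weir, Schaible and extended Bector type duals, each under its original assumptions. Strong duality at Kuhn–Tucker points follows.

**Key words:** duality, efficient solution, generalized convexity, multiobjective fractional programming, sublinear function

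## 1. Introduction

When several ratios are minimized at once, one looks for points at which no ratio can be decreased without increasing another. Generalized convexity is a standard way to certify such points from first-order information. The problem studied here is

$$\text{(MFP)}\qquad \min\ r(x)=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)^T\quad\text{s.t.}\quad h(x)\leqslant 0,\ x\in X.$$

The set $X\subset\mathbb R^n$ is open, $h=(h_1,\dots,h_m)^T$, and all $f_i,g_i,h_j$ are continuously differentiable, with $f_i\geqslant0$ and $g_i>0$ on $X$. For $y,z\in\mathbb R^p$, we write $y\prec z$ if $y\ne z$ and $y_i\leqslant z_i$ for all $i$.

DEFINITION 1.1. A feasible point $u$ is *efficient* for (MFP) if no feasible $x$ satisfies $r(x)\prec r(u)$. For a maximization problem the order is reversed.

The next notion, from [10], extends the invexity of Hanson [5] and the $(F,\rho)$-convexity of Preda [17]. Throughout, $F(x,u;\cdot):\mathbb R^n\to\mathbb R$ is *sublinear*: it is subadditive, and $F(x,u;sz)=sF(x,u;z)$ for $s\geqslant0$. In particular, $F(x,u;0)=0$.

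DEFINITION 1.2. Let $\rho\in\mathbb R$, $\alpha:X\times X\to(0,\infty)$ and $d:X\times X\to\mathbb R$. A differentiable function $\varphi$ is *$(F,\alpha,\rho,d)$-convex at $u$* if

$$\varphi(x)-\varphi(u)\geqslant F\big(x,u;\alpha(x,u)\nabla\varphi(u)\big)+\rho d^2(x,u)\qquad\text{for all }x\in X.$$

The main theorem of Liang, Huang and Pardalos [11, Theorem 2.1] is a sufficient condition for efficiency in these terms. It is restated as Theorem 2.1 below. Results of this kind are usually proved in one of two ways.

The first way transfers generalized convexity from numerator and denominator to the ratio, as in Khan and Hanson [9] and in [10, 11]. After proving such a lemma, the authors of [11] suppose that a dominating point exists, estimate the objectives and constraints separately, and combine the estimates into a contradiction. Nonsmooth extensions of their results appear in [3, 12].

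The second way, going back to Dinkelbach [4], passes to an auxiliary problem with objectives $f_i-t_ig_i$ and relates its solutions to those of (MFP); see [1, 16, 18]. The same differences can also be used directly in the multiplier rule. Hung and Tuyen [7], for example, do this within a proof by contradiction, under another notion of convexity. This line of work is the closest to ours.

We read the Kuhn–Tucker equation as one nonnegative linear relation among the gradients of $f_i$, $-g_i$ and $h_j$. These are exactly the functions on which the hypotheses are placed, so their defining inequalities can all be added at once. The result says that a positive combination of the numbers $r_i(x)-r_i(u)$ is nonnegative, which is enough because

$$\sum_i a_i(y_i-z_i)\geqslant0\ \text{ with all }a_i>0\quad\Longrightarrow\quad y\not\prec z. \tag{1}$$

Thus the proof needs no lemma on ratios, no auxiliary problem and no tracking of strict inequalities through $F$. The three weak duality theorems, which receive separate long proofs in [11], come from the same summation.

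The ingredients are classical. The summation is Hanson's argument [5] in the sublinear form of Hanson and Mond [6], and division by the factors $\alpha_i$ is as in Jeyakumar and Mond [8]. For invex functions, Lemma 2.1 is the easy half of a characterization by Martínez-Legaz [14]. Our contribution is the shorter derivation, together with a small correction to one proof in [11].

Section 2 proves the efficiency conditions, Section 3 treats the three duals, and Section 4 contains closing remarks.

## 2. Efficiency Conditions

Given $x,u\in X$, write $\Delta\varphi=\varphi(x)-\varphi(u)$. Unless shown otherwise, gradients are evaluated at $u$, and parameter functions such as $\alpha$ and $d$ at $(x,u)$. The following lemma is our only use of $F$.

LEMMA 2.1. *Let $\varphi_k$ be $(F,a_k,\sigma_k,e_k)$-convex at $u$, and let $w_k\geqslant0$, for $k=1,\dots,N$. If $\sum_kw_k\nabla\varphi_k=0$, then for every $x\in X$,*

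$$\sum_k\frac{w_k}{a_k}\Delta\varphi_k\geqslant\sum_k\frac{w_k}{a_k}\sigma_ke_k^2.$$

*Proof.* By Definition 1.2 and sublinearity,

$$\sum_k\frac{w_k}{a_k}\big(\Delta\varphi_k-\sigma_ke_k^2\big)\geqslant\sum_k\frac{w_k}{a_k}F(x,u;a_k\nabla\varphi_k)\geqslant F\Big(x,u;\sum_kw_k\nabla\varphi_k\Big)=0.\qquad\square$$

Let $T=\{\tau\in\mathbb R^p:\tau_i>0\text{ for all }i,\ \sum_i\tau_i=1\}$. We call $(u,\tau,\lambda)\in X\times T\times\mathbb R^m_+$ a *Kuhn–Tucker triple* if $u$ is feasible for (MFP) and

$$\sum_i\tau_i\nabla r_i(u)+\sum_j\lambda_j\nabla h_j(u)=0, \tag{2}$$

$$\lambda_jh_j(u)=0,\qquad j=1,\dots,m. \tag{3}$$

THEOREM 2.1 ([11, Theorem 2.1]). *Let $(u,\tau,\lambda)$ be a Kuhn–Tucker triple. At $u$, let $f_i$ and $-g_i$ be $(F,\alpha_i,\rho_i,d_i)$-convex for each $i$, and let $h_j$ be $(F,\beta_j,\zeta_j,c_j)$-convex for each $j$. Put*

$$\bar\alpha_i=\frac{\alpha_ig_i(u)}{g_i(x)},\qquad\bar\rho_i=\rho_i\big(1+r_i(u)\big),\qquad\bar d_i=\frac{d_i}{\sqrt{g_i(x)}}.$$

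*If every feasible $x$ satisfies*

$$R:=\sum_i\tau_i\bar\rho_i\frac{\bar d_i^{\,2}}{\bar\alpha_i}+\sum_j\lambda_j\zeta_j\frac{c_j^2}{\beta_j}\geqslant0, \tag{4}$$

*then $u$ is efficient for (MFP).*

*Proof.* Put $t_i=r_i(u)\geqslant0$ and $w_i=\tau_i/g_i(u)>0$. By the quotient rule, (2) reads

$$\sum_iw_i\nabla f_i+\sum_iw_it_i\nabla(-g_i)+\sum_j\lambda_j\nabla h_j=0. \tag{5}$$

Lemma 2.1 therefore gives

$$\sum_i\frac{w_i}{\alpha_i}(\Delta f_i-t_i\Delta g_i)+\sum_j\frac{\lambda_j}{\beta_j}\Delta h_j\geqslant\sum_i\frac{w_i}{\alpha_i}(1+t_i)\rho_id_i^2+\sum_j\frac{\lambda_j}{\beta_j}\zeta_jc_j^2. \tag{6}$$

Since $\Delta f_i-t_i\Delta g_i=g_i(x)\Delta r_i$ and $w_ig_i(x)/\alpha_i=\tau_i/\bar\alpha_i$, this is

$$\sum_i\frac{\tau_i}{\bar\alpha_i}\Delta r_i+\sum_j\frac{\lambda_j}{\beta_j}\Delta h_j\geqslant R. \tag{7}$$

For feasible $x$ we have $R\geqslant0$, and $\lambda_j\Delta h_j=\lambda_jh_j(x)\leqslant0$ by (3). Hence the first sum in (7) is nonnegative, and $r(x)\not\prec r(u)$ by (1). $\square$

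Condition (4) is automatic when all $\rho_i$ and $\zeta_j$ are nonnegative, which gives [11, Corollary 2.1]. The variant for a common denominator is proved in the same way.

THEOREM 2.2 ([11, Theorem 2.2]). *Let $g_i=g$ for all $i$, and let $(u,\tau,\lambda)$ be a Kuhn–Tucker triple. At $u$, let $-g$ be $(F,\alpha,\rho,d)$-convex, each $f_i$ be $(F,\alpha,\rho_i,d)$-convex, and each $h_j$ be $(F,\bar\alpha,\zeta_j,\bar d)$-convex, where $\bar\alpha=\alpha g(u)/g(x)$ and $\bar d=d/\sqrt{g(x)}$. If*

$$\kappa:=\sum_i\tau_i\big(\rho_i+\rho\,r_i(u)\big)+\sum_j\lambda_j\zeta_j\geqslant0,$$

*then $u$ is efficient for (MFP).*

*Proof.* Apply Lemma 2.1 to (5) and multiply by $\bar\alpha$. The two identities preceding (7) give

$$\sum_i\tau_i\Delta r_i+\sum_j\lambda_j\Delta h_j\geqslant\kappa\bar d^{\,2}\geqslant0.$$

For feasible $x$ the second sum is nonpositive, so (1) applies. $\square$

Put $G=\prod_ig_i$ and $G_i=G/g_i$. Applying Theorem 2.2 to the representation $r_i=G_if_i/G$ gives [11, Corollary 2.2].

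## 3. Duality

The three duals in [11] are modelled on those of Mond and Weir [15], Schaible [19] and Bector [2]. Theorems 3.1–3.6 below correspond to the theorems with the same numbers in [11].

We state strong duality for Kuhn–Tucker triples. In [11] the hypothesis is that $x_0$ is efficient and satisfies the generalized Guignard constraint qualification. This qualification concerns the vectors $z$ with $\nabla r_i(x_0)^Tz\leqslant0$ for all $i$ and $\nabla h_j(x_0)^Tz\leqslant0$ for all active $j$. It requires every such $z$ to lie, for each $i$, in the closed convex hull of the tangent cone at $x_0$ to

$$\{x\text{ feasible}:\ r_k(x)\leqslant r_k(x_0)\text{ for all }k\ne i\}.$$

Maeda's theorem [13], also invoked in [11], says that a Kuhn–Tucker triple $(x_0,\tau,\lambda)$ then exists. Our statements therefore include those of [11].

Suppose that weak duality holds between $x_0$ and every dual feasible point. Then a dual feasible point with value $r(x_0)$ is efficient for the dual, by definition. Each strong duality proof thus only has to exhibit such a point.

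### 3.1. MOND–WEIR DUAL

The first dual has variables $(u,\tau,\lambda)\in X\times T\times\mathbb R^m_+$:

$$\text{(MFD1)}\qquad\max\ r(u)\quad\text{s.t.}\quad(2)\text{ holds and }\lambda^Th(u)\geqslant0.$$

THEOREM 3.1 (Weak Duality). *Let $x$ be feasible for (MFP) and $(u,\tau,\lambda)$ for (MFD1). Assume the convexity hypotheses of Theorem 2.1 at $u$, with $\beta_j=\beta$ for all $j$, and assume (4) at $(x,u)$. Then $r(x)\not\prec r(u)$.*

*Proof.* The derivation of (7) used neither (3) nor the primal feasibility of $u$. Its second sum is now $(\lambda^Th(x)-\lambda^Th(u))/\beta\leqslant0$, so (1) applies. $\square$

THEOREM 3.2 (Strong Duality). *A Kuhn–Tucker triple $(x_0,\tau,\lambda)$ is feasible for (MFD1), with value $r(x_0)$. It is efficient for (MFD1) if the hypotheses of Theorem 3.1 hold for $x_0$ and every dual feasible point.*

*Proof.* The dual constraints follow from (2) and (3). $\square$

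### 3.2. SCHAIBLE DUAL

The second dual has variables $(u,\tau,t,v)\in X\times T\times\mathbb R^p_+\times\mathbb R^m_+$:

$$\begin{aligned}\text{(MFD2)}\qquad\max\quad&t\\ \text{s.t.}\quad&\sum_i\tau_i(\nabla f_i-t_i\nabla g_i)+\sum_jv_j\nabla h_j=0,\\ &f_i(u)-t_ig_i(u)\geqslant0\quad(i=1,\dots,p),\qquad v^Th(u)\geqslant0.\end{aligned}$$

THEOREM 3.3 (Weak Duality). *Let $x$ be feasible for (MFP) and $(u,\tau,t,v)$ for (MFD2). Assume the convexity hypotheses of Theorem 2.1 at $u$, with $\beta_j=\beta$ for all $j$. If*

$$\sum_i\tau_i\rho_i(1+t_i)\frac{d_i^2}{\alpha_i}+\sum_jv_j\zeta_j\frac{c_j^2}{\beta}\geqslant0, \tag{8}$$

*then $r(x)\not\prec t$.*

*Proof.* The first dual constraint is (5) with $w=\tau$ and $\lambda=v$, so Lemma 2.1 gives (6). The right side of (6) is nonnegative by (8). Feasibility gives $v^T\Delta h\leqslant0$ and $\Delta f_i-t_i\Delta g_i\leqslant g_i(x)(r_i(x)-t_i)$. Hence

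$$\sum_i\frac{\tau_ig_i(x)}{\alpha_i}\big(r_i(x)-t_i\big)\geqslant0,$$

and (1) applies. $\square$

This is part (I) of [11, Theorem 3.3]. Part (II) assumes $\alpha_i=\beta=\alpha$, $d_i=c_j=d$ and $\sum_i\tau_i\rho_i(1+t_i)+\sum_jv_j\zeta_j\geqslant0$, which together imply (8).

THEOREM 3.4 (Strong Duality). *If $(x_0,\tau,\lambda)$ is a Kuhn–Tucker triple, then (MFD2) has a feasible point with $u=x_0$ and $t=r(x_0)$. This point is efficient for (MFD2) if the hypotheses of Theorem 3.3 hold for $x_0$ and every dual feasible point.*

*Proof.* Put $w_i=\tau_i/g_i(x_0)$ and $s=\sum_iw_i$. By (3) and (5), the point $(x_0,w/s,r(x_0),\lambda/s)$ is feasible. $\square$

### 3.3. EXTENDED BECTOR TYPE DUAL

Fix a partition $M_0,\dots,M_q$ of $\{1,\dots,m\}$. For $(u,\tau,v)\in X\times T\times\mathbb R^m_+$, put

$$H=\sum_{j\in M_0}v_jh_j,\qquad t_i=\frac{G_i(u)f_i(u)+H(u)}{G(u)},\qquad\mu_j=\begin{cases}v_j,&j\in M_0,\\ G(u)v_j,&j\notin M_0.\end{cases}$$

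The third dual is

$$\begin{aligned}\text{(MFD3)}\qquad\max\quad&t=(t_1,\dots,t_p)^T\\ \text{s.t.}\quad&\sum_i\tau_i\nabla\frac{G_if_i+H}{G}+\sum_{j\notin M_0}v_j\nabla h_j=0,\\ &\sum_{j\in M_k}v_jh_j(u)\geqslant0\quad(k=1,\dots,q),\qquad t\in\mathbb R^p_+.\end{aligned}$$

THEOREM 3.5 (Weak Duality). *Let $x$ be feasible for (MFP) and $(u,\tau,v)$ for (MFD3). At $u$, let $-G$ be $(F,\alpha,\rho,d)$-convex, each $G_if_i$ be $(F,\alpha,\rho_i,d)$-convex, and each $h_j$ be $(F,\alpha,\zeta_j,d)$-convex. If*

$$\rho\geqslant\max_i\rho_i\qquad\text{and}\qquad\sum_i\tau_i\rho_i(1+t_i)+\sum_j\mu_j\zeta_j\geqslant0, \tag{9}$$

*then $r(x)\not\prec t$.*

*Proof.* Holding $t$ and $\mu$ fixed, define

$$L=\sum_i\tau_i(G_if_i-t_iG)+\mu^Th.$$

Since $\sum_i\tau_i=1$, the first dual constraint multiplied by $G(u)$ says that $\nabla L(u)=0$. The function $L$ is a nonnegative combination of $G_if_i$, $-G$ and $h_j$. Lemma 2.1 and (9) therefore give

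$$L(x)-L(u)\geqslant\Big(\sum_i\tau_i(\rho_i+t_i\rho)+\sum_j\mu_j\zeta_j\Big)d^2\geqslant0.$$

Each $G_if_i-t_iG$ takes the value $-H(u)$ at $u$, and $\mu^Th(x)\leqslant0$. Thus

$$G(x)\sum_i\tau_i\big(r_i(x)-t_i\big)\geqslant L(x)\geqslant L(u)=G(u)\sum_{j\notin M_0}v_jh_j(u)\geqslant0,$$

and (1) applies. $\square$

THEOREM 3.6 (Strong Duality). *If $(x_0,\tau,\lambda)$ is a Kuhn–Tucker triple, then (MFD3) has a feasible point $(x_0,\tau,v)$ with value $r(x_0)$. This point is efficient for (MFD3) if the hypotheses of Theorem 3.5 hold for $x_0$ and every dual feasible point.*

*Proof.* Take $v_j=G(x_0)\lambda_j$ for $j\in M_0$, and $v_j=\lambda_j$ otherwise. By (3), every $v_jh_j(x_0)$ vanishes. In particular $H(x_0)=0$, so $t=r(x_0)\geqslant0$ and

$$\nabla(H/G)(x_0)=\sum_{j\in M_0}\lambda_j\nabla h_j(x_0).$$

The first dual constraint now reduces to (2). $\square$

The proof in [11] multiplies all the $\lambda_j$ by $G(x_0)$, which need not produce a feasible point. For example, take $p=m=1$, $X=(-1,1)$, $f_1=2+2x$, $g_1=2$, $h_1=-x$ and $M_0=\emptyset$. Then $(0,1,1)$ is a Kuhn–Tucker triple, and dual feasibility requires $v=1$, whereas $G(0)\lambda=2$. Rescaling only the multipliers in $M_0$, as above, repairs the argument.

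## 4. Concluding Remarks

The efficiency and weak duality theorems of [11] all follow from Lemma 2.1, with weights read off from the quotient rule. The parameters $\bar\alpha_i$, $\bar\rho_i$ and $\bar d_i$ serve only to rewrite (6) in the notation of the original statement.

The lemma also holds if the defining inequality is replaced by $\Delta\varphi\geqslant\alpha\,C(x,u;\nabla\varphi)+\rho d^2$, with a common function $C(x,u;\cdot)$ that is convex and vanishes at $0$. This is the type of hypothesis studied in [3]. If the weights are not all zero, normalize them to sum to $1$ and use Jensen's inequality in place of sublinearity. The remaining proofs are unchanged.
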